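# On the range of validity of the infinite-horizon maximum principle for affine age-structured systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Skritek and Veliov proved a normal-form maximum principle for infinite-horizon control of affine age-structured systems under a dominating discount condition. That condition involves the renewal kernel $K$ along the optimal solution and a weight $\sigma$ bounding the state gradient of the objective integrand. We determine how far it can be relaxed. To every locally bounded pair $(K,\sigma)$ we attach a *defect* $d$, the least rank of a correction to the resolvent after which the condition holds. The maximum principle, possibly abnormal, holds for all weakly overtaking optimal solutions with a given pair $(K,\sigma)$ if and only if $d<\infty$. It holds for all of them in normal form if and only if $d=0$. For finite $d$ the adjoint function is given by a formula with $d$ additional parameters, none of which can be dropped. For $d=\infty$ we construct a problem whose unique solution has no nontrivial multiplier, even when no transversality condition is imposed. For asymptotically periodic kernels and exponential weights, $d\le N$ whenever a discounted mean square of the kernel is at most $(N+1)\ln 2$, and this bound is attained for every $N\ge1$. Without periodicity, the defect can be infinite for a bounded non-negative kernel whose discounted net reproduction rate never exceeds one.

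**Keywords:** age-structured systems, infinite horizon, Pontryagin's maximum principle, dominating discount, renewal equation, Floquet multipliers

**MSC Classification:** 49K20, 93C20, 45D05, 92D25

## 1 Introduction

For ordinary differential equations there are two levels of necessary optimality conditions on an infinite horizon. Halkin's theorem [10] needs no growth assumption. It provides a nontrivial multiplier, which may be abnormal and is subject to no condition at infinity. If the discount dominates the growth of perturbations, the multiplier can be taken normal and is given by an explicit formula [1, 2]. Khlopin [11] obtains conditions at infinity without such asymptotic assumptions.

For age-structured systems, the finite-horizon theory is developed in [5, 8]. Skritek and Veliov [16] reached the second level on the infinite horizon, for dynamics that are affine in the state. Their dominating discount condition, (A3), requires a weighted integral of the resolvent of the renewal equation to converge. Linear-convex vintage capital models are treated in [6]. The recent harvesting study [17] gives an infinite-horizon optimality system that is conditional on regularity and transversality hypotheses. These results leave open whether (A3) can be weakened, and whether Halkin's level survives without it.

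We answer both questions for every kernel and weight. The answer depends on one number $d\in\{0,1,\dots,\infty\}$, which counts the independent perturbations whose effect is not integrable against the weight. Condition (A3) means $d=0$, and it is exactly the condition for all problems with this kernel and weight to be normal. The condition $d<\infty$ is exactly the one for all of them to have a nontrivial multiplier. Necessity is understood for the class of problems; an individual problem may have multipliers for other reasons.

We then estimate $d$ from the data. For asymptotically periodic kernels it is finite at every exponential discount rate, and we bound it with the optimal constant $1/\ln2$. For general bounded kernels, the sufficient condition (A3′) of [16] asks the discounted net reproduction rate to be uniformly less than one. We show that if the value one is allowed, every nontrivial multiplier can disappear.

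Several tools come from elsewhere. The renewal representation of perturbations is that of [16], and the combination of needle variations with Brouwer's theorem is classical. Finite codimension of reachable or target sets is a known sufficient condition for nontrivial multipliers in infinite-dimensional problems with endpoint constraints [7, 14, 15]. It is used for discrete-time infinite-horizon problems in [3]. Our problem has no endpoint constraint, but the subspace of integrable perturbations acts as a hidden one. Finite codimension of stable subspaces of delay equations goes back to Schäffer; see [4], which also discusses related dimension estimates of Kurzweil. Our counterexample uses a convex cone without supporting functionals, of the kind studied by Klee [12]. Bounding a dimension through the growth of Gram determinants is familiar from the theory of harmonic functions [13].

Section 2 states the problem, and Section 3 introduces the defect. The results are formulated in Section 4 and proved in Section 5. Section 6 contains two applications, one of which settles the borderline case left open in [16, Section 6.2]. Three lemmas are proved in the Appendix.

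## 2 Formulation of the problem

We study the problem of [16]:

$$\max_{u,v}\int_0^\infty\!\!\int_0^\omega g(t,a,y(t,a),z(t),u(t,a),v(t))\,da\,dt \tag{1}$$

subject to

$$\mathcal Dy=F(t,a,u,v)\,y+f(t,a,u,v), \tag{2}$$

$$y(t,0)=\Phi(t,v)\,z(t)+\varphi(t,v),\qquad y(0,a)=y_0(a), \tag{3}$$

$$z(t)=\int_0^\omega[H(t,a,u,v)\,y+h(t,a,u,v)]\,da. \tag{4}$$

Here $(t,a)\in D=[0,\infty)\times[0,\omega]$, $y\in\mathbf R^n$, $z\in\mathbf R^m$, and $\mathcal D$ is the derivative in the direction $(1,1)$. Controls are measurable and locally bounded, with values $u(t,a)\in U$ and $v(t)\in V$ in subsets of Euclidean spaces. The function $z$ is locally bounded. The function $y$ belongs to the space $\mathcal A(D)$ of locally bounded measurable functions that are absolutely continuous along almost every characteristic. Relations between measurable functions are meant almost everywhere.

**Assumption (A1).** The set $V$ is convex and $y_0\in L_\infty(0,\omega)$. The functions $F,f,\Phi,\varphi,H,h,g$, their derivatives in $v$, and $g_y,g_z$ are measurable in $(t,a)$. On every bounded set of arguments they are bounded and uniformly Lipschitz in $(y,z,u,v)$.

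Let $J_T(u,v)$ be the integral (1) restricted to $D_T=[0,T]\times[0,\omega]$. A solution $(\hat u,\hat v,\hat y,\hat z)$ is *weakly overtaking optimal* (WOO) if

$$\liminf_{T\to\infty}\,[J_T(u,v)-J_T(\hat u,\hat v)]\le0\quad\text{for all admissible }(u,v).$$

As in [16], omitted arguments are evaluated along this solution.

**Assumption (A2).** There are measurable, locally bounded functions $\rho_1,\rho_2$ such that, for all $(t,a,y,z)$,

$$|g_y(t,a,y,z)|\le\rho_1(t),\qquad |g_z(t,a,y,z)|\le\rho_2(t).$$

In [16] one function bounds both gradients, and its local boundedness is not required.

Adjoint variables are row vectors. We use the pre-Hamiltonian

$$\mathcal H=\lambda g+\xi(Fy+f)+\zeta(Hy+h).$$

**Definition 1.** A *multiplier* is a nonzero triple $(\lambda,\xi,\zeta)\in[0,\infty)\times\mathcal A(D)\times L_\infty^{\rm loc}(0,\infty)$ satisfying the adjoint system

$$-\mathcal D\xi=\xi F+\zeta H+\lambda g_y,\qquad \xi(t,\omega)=0, \tag{5}$$

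$$\zeta(t)=\xi(t,0)\Phi(t)+\lambda\int_0^\omega g_z(t,a)\,da, \tag{6}$$

and the maximization conditions

$$\mathcal H(t,a,u)-\mathcal H(t,a)\le0\quad\text{for all }u\in U, \tag{7}$$

$$\Big[\int_0^\omega\mathcal H_v(t,a)\,da+\xi(t,0)\big(\Phi_v(t)\hat z(t)+\varphi_v(t)\big)\Big](v-\hat v(t))\le0\quad\text{for all }v\in V. \tag{8}$$

It is *normal* if $\lambda>0$.

The definition imposes no condition at infinity.

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Integrals without limits extend over the whole domain of the integrand.

**3.1. Kernels, weights and the defect.**

A *kernel of span $\omega_0$* is a measurable, locally bounded $(m\times m)$-matrix function $K(t,s)$ that vanishes unless $0\le s\le t\le s+\omega_0$. A *weight* is a measurable, locally bounded function $\sigma:[0,\infty)\to[0,\infty)$.

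Let $X$ solve $\mathcal DX=FX$, with $X=I$ where $t=0$ or $a=0$.

**Definition 2.** A WOO solution of a problem satisfying (A1), (A2) is *of type $(K,\sigma)$* if

$$K(t,s)=H(t,t-s)X(t,t-s)\Phi(s)\quad\text{for }0\le s\le t\le s+\omega, \tag{9}$$

$K$ vanishes elsewhere, and

$$\int_0^\omega\big[\rho_1(t+a)\,|X(t+a,a)|\,|\Phi(t)|+\rho_2(t)\big]\,da\le\sigma(t). \tag{10}$$

The type does not fix $n$, $\omega$, $U$ or $V$.

We write $(Kq)(t)=\int K(t,s)q(s)\,ds$. The resolvent $R(t,s)$ of $K$ is locally bounded and vanishes for $s>t$. For locally integrable $q$, the equation $x=q+Kx$ has the unique locally integrable solution $x_q:=q+Rq$ (see [9, Chapter 9]).

Let $Q$ be the space of integrable functions $q:[0,\infty)\to\mathbf R^m$ with compact support.

**Definition 3.** The *defect* of $(K,\sigma)$ is

$$d=\dim Q/S,\qquad\text{where}\quad S=\Big\{q\in Q:\int\sigma|x_q|<\infty\Big\}.$$

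For $q\in Q$, the function $Kq$ is bounded and belongs to $Q$. Moreover,

$$x_{q-Kq}=q,\qquad\text{hence}\quad q-Kq\in S. \tag{11}$$

**Lemma 1.** *Let $N\ge0$ be an integer. Then $d\le N$ if and only if there are measurable, locally bounded matrix functions $A$ and $B$, of sizes $m\times N$ and $N\times m$, such that $R_0(t,s):=R(t,s)-A(t)B(s)$ satisfies*

$$s\mapsto\int_0^\infty\sigma(t)\,|R_0(t,s)|\,dt\quad\text{belongs to }L_\infty^{\rm loc}(0,\infty). \tag{12}$$

*If $N=d$, then $q\mapsto\int Bq$ maps $Q$ onto $\mathbf R^d$ with null space $S$, and $x_q=q+R_0q$ for $q\in S$.*

Take $\rho_1=\rho_2$ and equality in (10). Then (12) with $N=0$ is, up to null sets, Assumption (A3) of [16]. We use the name (A3) for this condition for any pair $(K,\sigma)$. Thus **(A3) is equivalent to $d=0$**.

**3.2. The adjoint system.**

Given $(\lambda,\zeta)$, the unique solution of (5) is

$$\xi(t,a)=\int_a^\omega\big[(\lambda g_y+\zeta H)X\big](t-a+s,s)\,ds\;X^{-1}(t,a). \tag{13}$$

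Put

$$\psi(t)=\int_0^\omega\big[(g_yX)(t+a,a)\Phi(t)+g_z(t,a)\big]\,da,$$

so that $|\psi|\le\sigma$. Substitution of (13) turns (6) into $\zeta(t)=\lambda\psi(t)+\int\zeta(\theta)K(\theta,t)\,d\theta$. Equivalently,

$$\int\zeta\,(q-Kq)=\lambda\int\psi\, q\qquad\text{for all }q\in Q. \tag{14}$$

**3.3. The perturbed system.**

For bounded $w=(w_1,w_2,w_3)$ vanishing for $t>\tau$, consider

$$\mathcal D\Delta y=F\Delta y+w_1,\qquad \Delta y(t,0)=\Phi\Delta z+w_2,\qquad \Delta z=\int_0^\omega(H\Delta y+w_3)\,da, \tag{15}$$

with $\Delta y(0,\cdot)=0$. Let $y^w$ solve $\mathcal Dy^w=Fy^w+w_1$, $y^w(t,0)=w_2(t)$, $y^w(0,\cdot)=0$. Put

$$q^w(t)=\int_0^\omega(Hy^w+w_3)\,da.$$

Both $y^w$ and $q^w$ vanish for $t>\tau+\omega$. Integration along characteristics gives

$$\Delta y(t,a)=y^w(t,a)+X(t,a)\Phi(t-a)\Delta z(t-a),\qquad \Delta z=x_{q^w}, \tag{16}$$

where the second term of $\Delta y$ is zero for $a>t$. By Gronwall's inequality, the norms over $t\le T$ satisfy

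$$\|\Delta y\|_1+\|\Delta z\|_1\le C\|w\|_1,\qquad \|\Delta y\|_\infty+\|\Delta z\|_\infty\le C\|w\|_*. \tag{17}$$

Here $\|w\|_*$ is the sum of the essential suprema of three quantities: the integral of $|w_1|$ along a characteristic, $|w_2(t)|$, and $\int_0^\omega|w_3(t,a)|\,da$. The constant depends only on $T$, $\omega$ and bounds for $F,\Phi,H$ on $t\le T$.

Finally, (5) gives $\mathcal D(\xi y^w)=\xi w_1-(\zeta H+\lambda g_y)y^w$. Integrating over $D$, we obtain

$$\lambda\iint g_y\,y^w+\int\zeta q^w=\iint(\xi w_1+\zeta w_3)+\int\xi(t,0)w_2(t)\,dt. \tag{18}$$

## 4 Main results: the maximum principle and its limits

When $d<\infty$, we fix $B$ and $R_0$ from Lemma 1 with $N=d$.

**Theorem 1.** *Let $(K,\sigma)$ have finite defect $d$. For every WOO solution of type $(K,\sigma)$ there is a nonzero pair $(\lambda,c)\in[0,\infty)\times\mathbf R^d$ such that $\lambda$,*

$$\zeta(t)=\lambda\Big[\psi(t)+\int_0^\infty\psi(\theta)R_0(\theta,t)\,d\theta\Big]+c\,B(t), \tag{19}$$

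*and the function $\xi$ in (13) form a multiplier.*

For $d=0$ this is the formula of [16]. The next theorem shows that neither the hypothesis nor the family (19) can be improved, for any kernel and weight.

**Theorem 2.** *Let $K$ be a kernel of span $\omega_0$, and let $\sigma$ be a weight.*

*(a) If $d=\infty$, there is a problem with an optimal solution of type $(K,\sigma)$ that has no multiplier.*

*(b) If $d<\infty$, then for every nonzero $(\lambda,c)\in[0,\infty)\times\mathbf R^d$ there is a problem with an optimal solution of type $(K,\sigma)$ whose multipliers are exactly the positive multiples of the triple given by (19), (13).*

*In both cases $n=m+1$, $\omega=\omega_0+1$, and the only control is a scalar boundary control $v\in[0,1]$. The dynamics are linear in state and control, with bounded coefficients if $K$ is bounded. The function $\sup_{y,z,v}|g|$ is integrable over $D$, and the solution is the unique maximizer of (1) in the usual sense.*

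The failure in (a) is therefore unrelated to divergence of the objective or to the overtaking criterion. The constructed integrands are concave in $v$, but in general not in $z$.

**Corollary 1.** *All WOO solutions of type $(K,\sigma)$ have a multiplier if and only if $d<\infty$. All of them have a normal multiplier if and only if (A3) holds.*

This follows from the two theorems, taking $\lambda=0$ and $c\neq0$ in Theorem 2(b) when $1\le d<\infty$.

We turn to estimates of $d$. A kernel of span $\omega_0$ is *asymptotically periodic* if there is a bounded measurable $K_\infty$ on $\mathbf R^2$, vanishing unless $0\le t-s\le\omega_0$, such that for some $T_0>0$

$$K_\infty(t+T_0,s+T_0)=K_\infty(t,s),\qquad \lim_{T\to\infty}\int_T^{T+1}\!\!\int|K-K_\infty|^2\,ds\,dt=0.$$

This includes time-invariant limits. For a discount rate $r\in\mathbf R$, put

$$\kappa=\frac{\omega_0}{T_0}\int_0^{T_0}\!\!\int_0^{\omega_0}e^{-2ra}\,\|K_\infty(t,t-a)\|_F^2\,da\,dt.$$

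**Theorem 3.** *Let $K$ be asymptotically periodic, let $\sigma(t)\le Ce^{-rt}$, and let $N\ge0$ be an integer. Then*

$$\kappa\le(N+1)\ln2\quad\Longrightarrow\quad d\le N.$$

*For every $N\ge1$, $r\in\mathbf R$ and $\omega_0>0$, there is a scalar, non-negative, periodic kernel of span $\omega_0$ with $\kappa=(N+1)\ln2$ and $d=N$ for $\sigma(t)=e^{-rt}$.*

The bound does not depend on $m$. It has no counterpart for arbitrary bounded kernels.

**Theorem 4.** *For every $r\in\mathbf R$ there is a bounded, scalar, non-negative kernel of span $2$ such that*

$$\int_s^\infty e^{-r(t-s)}K(t,s)\,dt\le1\quad\text{for all }s\ge0, \tag{20}$$

*and $d=\infty$ for $\sigma(t)=e^{-rt}$.*

For this kernel, the construction in Theorem 2 gives a problem without multipliers in which $X=I$, $|\Phi|=1$, $g_y=0$ and $|g_z|\le e^{-rt}$. For such data, Assumption (A3′) of [16] requires the essential supremum of the left-hand side of (20) to be less than one. Its strict inequality thus cannot be made non-strict, even if abnormal multipliers with arbitrary behaviour at infinity are admitted.

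## 5 Proofs of the main results

The idea of Theorem 1 is to use only variations whose forcing term $q^w$ lies in $S$. Their effect on the objective can be linearized over the whole horizon, and membership in $S$ amounts to $d$ scalar equations. For Theorem 2 we do the reverse. A perturbation outside $S$ can be penalized by terms that are invisible in the linearization, so membership in $S$ can be made to act as a constraint.

**Part 1. Proof of Theorem 1.**

For any row vector $\chi=(\lambda,c)\in\mathbf R^{1+d}$, define $\zeta^\chi$ by (19) and $\xi^\chi$ by (13). Let $\mathcal H^\chi$ be the corresponding pre-Hamiltonian. All three depend linearly on $\chi$. By (12), $\zeta^\chi$ is locally bounded. Lemma 1 and Fubini's theorem give

$$\int\zeta^\chi q=\lambda\int\psi\,x_q\qquad\text{for }q\in S. \tag{21}$$

Together with (11), this implies (14), so the adjoint system holds for every $\chi$. The rows of $B$ are linearly independent, so $\chi\ne0$ gives a nonzero triple. It remains to find $\chi\neq0$ with $\lambda\ge0$ satisfying (7), (8).

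Write the left-hand sides of (7) and (8) as $\chi P_1(t,a,u)$ and $\chi P_2(t,v)$, where $P_1,P_2$ take values in $\mathbf R^{1+d}$. We call the following vectors *elementary*:

- $P_1(\tau,b,u)$, where $u\in U$ and $(\tau,b)\in\operatorname{int}D$ is a Lebesgue point of $P_1(\cdot,\cdot,u)$;
- $\int_EP_2(t,v)\,dt$, where $v\in V$ and $E\subset[0,\infty)$ is bounded and measurable.

**Lemma 2.** *Let $p_1,\dots,p_k$ be elementary vectors and let $L>0$. For all small $\alpha>0$ and all $\theta\in[0,L]^k$ there are admissible controls $(u,v)$ and a vector $G(\alpha,\theta)=(G_0,G')\in\mathbf R\times\mathbf R^d$ such that:*

*(i) $G'(\alpha,\cdot)$ is continuous;*

*(ii) $G(\alpha,\theta)=\alpha^2\sum_i\theta_ip_i+o(\alpha^2)$;*

*(iii) if $G'(\alpha,\theta)=0$, then $\lim_{T\to\infty}[J_T(u,v)-J_T(\hat u,\hat v)]$ exists and equals $G_0(\alpha,\theta)+o(\alpha^2)$.*

*The remainders are uniform in $\theta$.*

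Let $\mathcal C$ be the cone of finite non-negative combinations of elementary vectors. Suppose that $(1,0)\in\operatorname{int}\mathcal C$. Choose a simplex $\Sigma\subset\mathbf R^d$ with $0$ in its interior and $\{1\}\times\Sigma\subset\mathcal C$; for $d=0$ take $\Sigma=\{0\}$.

Express the vertices of $\{1\}\times\Sigma$ through finitely many elementary vectors $p_1,\dots,p_k$. Barycentric coordinates then give, for some $L$, a continuous map $\theta:\Sigma\to[0,L]^k$ with $\sum_i\theta_i(s)p_i=(1,s)$. By (i) and (ii), the map

$$s\mapsto s-\alpha^{-2}G'(\alpha,\theta(s))$$

is continuous and tends to zero uniformly as $\alpha\to0$. For small $\alpha$ it maps $\Sigma$ into itself, so it has a fixed point by Brouwer's theorem. At this point $G'=0$. By (ii) and (iii), the corresponding controls satisfy

$$\lim_{T\to\infty}[J_T(u,v)-J_T(\hat u,\hat v)]=\alpha^2+o(\alpha^2)>0,$$

which contradicts weakly overtaking optimality.

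Hence $(1,0)\notin\operatorname{int}\mathcal C$. Separation in $\mathbf R^{1+d}$ gives $\chi=(\lambda,c)\neq0$ with $\chi p\le0\le\lambda$ for all $p\in\mathcal C$. Thus (7) and (8) hold almost everywhere for each fixed $u$ and $v$. Using countable dense subsets of $U$ and $V$ and continuity, we obtain exceptional null sets independent of $u$ and $v$. □

**Part 2. Proof of Theorem 2.**

The next lemma turns a countable system of linear inequalities into the maximization condition of a control problem.

**Lemma 3.** *Let $(\ell_j,q_j)\in\mathbf R\times Q$, $j\ge1$. Assume that every finitely supported sequence $\gamma_j\ge0$ satisfies*

$$\sum_j\gamma_jq_j\in S\quad\Longrightarrow\quad\sum_j\gamma_j\ell_j\le0. \tag{22}$$

*Then there is a problem with the properties in the last paragraph of Theorem 2, whose solution is of type $(K,\sigma)$ and has $\psi=0$. A nonzero pair $(\lambda,\zeta)$ with $\lambda\ge0$ defines a multiplier through (13) if and only if it satisfies (14) and*

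$$\lambda\ell_j+\int\zeta q_j\le0\qquad\text{for all }j. \tag{23}$$

(a) Let $d=\infty$. Take a sequence $\phi_1,\phi_2,\ldots\in Q$ containing a dense subset of $L_1(0,T)$ for every integer $T$. Choose $e_0\in Q\setminus S$ and then, inductively,

$$e_i\in Q\setminus\big(S+\operatorname{span}\{e_0,\dots,e_{i-1},\phi_1,\dots,\phi_i\}\big).$$

This is possible because $S$ has infinite codimension. Enumerate the pairs

$$(1,e_0),\qquad(0,\;e_i+k\phi_i),\quad i\ge1,\ k\in\mathbf Z.$$

Consider a nontrivial finite non-negative combination of them, and let $i$ be the largest index that occurs with a positive coefficient. The second component is a positive multiple of $e_i$ plus an element of $\operatorname{span}\{e_0,\dots,e_{i-1},\phi_1,\dots,\phi_i\}$. It is therefore not in $S$, and (22) holds.

A multiplier for the problem of Lemma 3 would satisfy $\int\zeta e_i+k\int\zeta\phi_i\le0$ for all $k\in\mathbf Z$. Hence $\int\zeta\phi_i=0$ for every $i$, and $\zeta=0$. The pair $(1,e_0)$ then gives $\lambda=0$, and (13) gives $\xi=0$. This contradicts Definition 1.

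(b) The functional $\mathcal L(\ell,q)=\lambda\ell+\int cBq$ is nonzero on $\mathbf R\times Q$. Choose countably many pairs in $\{\mathcal L<0\}$ that include, for every integer $T$, a dense subset of $\{\mathcal L<0\}\cap(\mathbf R\times L_1(0,T))$.

Every nontrivial non-negative combination $(\ell,q)$ of these pairs has $\mathcal L(\ell,q)<0$. If $q\in S$, this says $\lambda\ell<0$, so $\ell<0$. Thus (22) holds.

For the problem of Lemma 3, formula (19) gives $\zeta=cB$, and $(\lambda,cB)$ satisfies (14) and (23). Conversely, a multiplier $(\lambda',\xi',\zeta')$ defines a nonzero functional $\mathcal L'(\ell,q)=\lambda'\ell+\int\zeta'q$. By (23) and density, $\mathcal L'\le0$ on $\{\mathcal L<0\}$. That half-space is invariant under translations by $\ker\mathcal L$, so $\mathcal L'$ vanishes on $\ker\mathcal L$. Hence $\mathcal L'$ is a positive multiple of $\mathcal L$. □

**Part 3. Proof of Theorem 3.**

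Replace $x(t)$ by $e^{-rt}x(t)$ and $K(t,s)$ by $e^{-r(t-s)}K(t,s)$. This reduces the problem to $r=0$. Since enlarging the weight cannot decrease the defect, we may take $\sigma=1$. Passing to a multiple of the period, we may assume $T_0\ge\omega_0$; this does not change $\kappa$.

*Step 1: reduction to Floquet multipliers.* Let $Y=L_2(-\omega_0,0;\mathbf R^m)$. Let $M:Y\to Y$ map the initial segment of a solution of $x=K_\infty x$, $t>0$, to its segment at time $T_0$. For $k\ge1$, let $M_k$ be the corresponding operator for $K$ over $[kT_0,(k+1)T_0]$.

On each period, the solution is obtained by applying a Hilbert–Schmidt operator to the initial segment and then inverting the identity minus a Hilbert–Schmidt Volterra operator. Hence $M$ is compact. By asymptotic periodicity these solution operators converge in norm, and in particular $M_k\to M$.

Let $N_+$ be the total algebraic multiplicity of the eigenvalues of $M$ of modulus at least one. Write $Y=Y_+\oplus Y_-$ for the real spectral decomposition with $\dim Y_+=N_+$, and $\Pi_\pm$ for its projections. Fix $\nu<1$ larger than the spectral radius of $M|_{Y_-}$.

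For every sufficiently large $k_0$ and every $\phi^-\in Y_-$, the right-hand side of the Lyapunov–Perron equation

$$\phi_k=M^{k-k_0}\phi^-+\sum_{j=k_0}^{k-1}M^{k-1-j}\Pi_-(M_j-M)\phi_j-\sum_{j\ge k}M^{k-1-j}\Pi_+(M_j-M)\phi_j$$

is a contraction in the norm $\sup_{k\ge k_0}\nu^{-k}\|\phi_k\|$. Its fixed point depends linearly on $\phi^-$ and satisfies $\phi_{k+1}=M_k\phi_k$ and $\Pi_-\phi_{k_0}=\phi^-$. Thus the segments at time $k_0T_0$ that generate integrable solutions contain a subspace of codimension $N_+$.

Given $N_++1$ elements of $Q$, take $k_0$ so large that their supports lie before $k_0T_0-\omega_0$. Some nontrivial combination has its segment in this subspace, and hence belongs to $S$. Therefore $d\le N_+$.

*Step 2: if $N_+\ge1$, then $N_+\ln2<\kappa$.* The solutions starting from a basis of $Y_+$ extend to $\mathbf R$. They form a locally bounded $(m\times N_+)$-matrix function $Z$ with

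$$Z=K_\infty Z,\qquad Z(t+T_0)=Z(t)\Lambda,\qquad|\det\Lambda|\ge1.$$

Put $\Gamma(s,t)=\int_s^tZ^\top Z$. This matrix is positive definite when $t-s\ge\omega_0$. Indeed, if $Z\gamma$ vanishes on such an interval, it vanishes at all later times. Then $\Lambda^k\gamma=0$ for large $k$, so $\gamma=0$.

For $t-s\ge\omega_0$, define

$$b(s,t)=\operatorname{tr}\big(Z(t)\Gamma(s,t)^{-1}Z(t)^\top\big)=\frac{\partial}{\partial t}\ln\det\Gamma(s,t).$$

The columns of $Z(\cdot)\Gamma(s,t)^{-1/2}$ are orthonormal in $L_2(s,t)$. Since $Z=K_\infty Z$, the entries of $Z(t)\Gamma(s,t)^{-1/2}$ are the Fourier coefficients of the rows of $K_\infty(t,\cdot)$ with respect to these columns. Bessel's inequality gives

$$b(s,t)\le \bar b(t):=\int\|K_\infty(t,\theta)\|_F^2\,d\theta. \tag{24}$$

Let $\Psi(s)=\ln\det\Gamma(s,s+\omega_0)$. The matrix $\Gamma(s,s+2\omega_0)$ is the sum of the Gram matrices of two adjacent intervals of length $\omega_0$. By concavity of $\ln\det$,

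$$\ln\det\Gamma(s,s+2\omega_0)\ge N_+\ln2+\tfrac12\big[\Psi(s)+\Psi(s+\omega_0)\big].$$

Subtracting $\Psi(s)$, we get

$$N_+\ln2+\tfrac12\big[\Psi(s+\omega_0)-\Psi(s)\big]\le\int_{s+\omega_0}^{s+2\omega_0}b(s,t)\,dt.$$

We integrate this over $s\in[0,T_0]$. On the left,

$$\int_0^{T_0}[\Psi(s+\omega_0)-\Psi(s)]\,ds=\int_0^{\omega_0}[\Psi(s+T_0)-\Psi(s)]\,ds=2\omega_0\ln|\det\Lambda|\ge0.$$

On the right we use $b(s+T_0,t+T_0)=b(s,t)$ and (24). The result is

$$N_+T_0\ln2\le\int_0^{T_0}\!\!\int_{\omega_0}^{2\omega_0}b(t-a,t)\,da\,dt\le\omega_0\int_0^{T_0}\bar b(t)\,dt=T_0\kappa.$$

The second inequality is strict. Indeed, $\Gamma(t-2\omega_0,t)-\Gamma(t-\omega_0,t)$ is positive definite, so

$$b(t-2\omega_0,t)<b(t-\omega_0,t)\le\bar b(t)\quad\text{whenever }Z(t)\neq0.$$

Such $t$ form a set of positive measure in $[0,T_0]$, and $b$ is continuous in its first argument. This proves Step 2. With Step 1, $\kappa\le(N+1)\ln2$ implies $d\le N_+\le N$.

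*Step 3: the extremal kernels.* Let $\delta=\omega_0/(N+1)$ and $I_i=[i\delta,(i+1)\delta)$, $i\in\mathbf Z$. For $t\in I_i$, put

$$K_\infty(t,s)=\frac1{\delta+t-i\delta}\quad\text{if }s\in I_{i-N}\cup[i\delta,t],$$

and $K_\infty(t,s)=0$ otherwise. This kernel has span $\omega_0$ and period $\delta$, and

$$\kappa=\frac{\omega_0}\delta\int_0^\delta\frac{dt}{\delta+t}=(N+1)\ln2.$$

Let $K$ be its restriction to $s\ge0$. Each $K_\infty(t,\cdot)$ is a probability density. Hence every $N\delta$-periodic function $x$ that is constant on the cells $I_i$ satisfies $x=K_\infty x$. Restricting $x$ to $t\ge0$, we have $q:=x-Kx\in Q$ and $x_q=x$. These functions form an $N$-dimensional space in which only zero is integrable. So $d\ge N$, and therefore $d=N$. □

**Part 4. Proof of Theorem 4.**

As in Part 3, it suffices to treat $r=0$. To each integer $i\ge0$ we shall assign an *active* index $j(i)\ge1$. Choose disjoint intervals $I_{i,j}\subset[i,i+1)$, $j\ge1$, of length $1/2$ for $j=j(i)$ and $2^{-j-1}$ otherwise. Put

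$$K(t,s)=2\quad\text{if }s\in I_{i,j}\text{ and }t\in I_{i+1,j}\text{ for some }i,j,$$

and $K=0$ elsewhere. This kernel has span $2$ and satisfies (20).

Let $q_j$ be the indicator function of $I_{0,j}$. Then $x_{q_j}\ge0$ vanishes outside $\bigcup_iI_{i,j}$. Its integral $m_{i,j}$ over $I_{i,j}$ satisfies

$$m_{i+1,j}=2|I_{i+1,j}|\,m_{i,j}.$$

This mass is always positive, and it stays constant while $j$ is active.

Take a sequence in which every positive integer occurs infinitely often. Make its terms active in turn, keeping each term $j$ active until the sum of $m_{i,j}$ over the current run exceeds one. Each run is finite, and $\int x_{q_j}=\infty$ for every $j$. The functions $x_{q_j}$ live on disjoint sets, so no nontrivial combination of the $q_j$ belongs to $S$. Thus $d=\infty$. □

## 6 Selected applications

### 6.1 Immigration and removal with seasonal vital rates

Suppose that $F,\Phi,H$ do not depend on the controls and have a common period in time. The controls enter the dynamics through $f,\varphi,h$, as with immigration or prescribed removal rates. Let (A1) and (A2) hold with $\rho_1,\rho_2\le Ce^{-rt}$.

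The kernel is then periodic whatever the optimal control is, and $\sigma$ can be taken proportional to $e^{-rt}$. By Theorems 1 and 3, every WOO solution has a multiplier, for every real $r$. The population may grow faster than the discount rate.

For example, let $m=1$, and suppose that for $t\ge s$ the resolvent has the Lotka expansion

$$R(t,s)=C_0e^{\nu(t-s)}+O\big(e^{(r-\varepsilon)(t-s)}\big),\qquad C_0\ne0,\quad\nu\ge r,\quad\varepsilon>0.$$

Then (A3) fails, but (12) holds with $A(t)=C_0e^{\nu t}$ and $B(s)=e^{-\nu s}$. So $d=1$, and (19) reads

$$\zeta(t)=\lambda\Big[\psi(t)+\int_t^\infty\psi(\theta)\big(R(\theta,t)-C_0e^{\nu(\theta-t)}\big)d\theta-C_0\int_0^t\psi(\theta)e^{\nu(\theta-t)}d\theta\Big]+ce^{-\nu t}.$$

The additional parameter $c$ is a shadow price of the Malthusian mode.

### 6.2 Optimal harvesting in the borderline case

The harvesting model in [16, Section 6.2] has $g=e^{-rt}v\,p(a)\,y$ and

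$$\mathcal Dy=-(\mu(a)+v(t))y,\qquad y(t,0)=z(t)=\int_0^\omega\beta(a)y(t,a)\,da,\qquad v(t)\in[0,\bar v].$$

Here $r\ge0$, and $\mu,\beta,p$ are bounded and non-negative. Put

$$k(a)=\beta(a)e^{-\int_0^a\mu},\qquad\Theta(r)=\int_0^\omega e^{-ra}k(a)\,da.$$

Whether (A3) holds for $\Theta(r)=1$ is left open in [16]. By Theorem 4, the bound on the reproduction rate alone cannot decide this. The structure of the objective does.

**Proposition 1.** *If $\Theta(r)=1$, then (A3) holds along every admissible control $\hat v$. Consequently every WOO solution has the normal multiplier given by (19) with $d=0$.*

*Proof.* Put $E(t,s)=\exp(-\int_s^t\hat v)$. Then $K(t,s)=E(t,s)k(t-s)$ and $R(t,s)=E(t,s)\bar R(t-s)$, where $\bar R$ is the convolution resolvent of $k$.

For $t>\omega$, the value $e^{-rt}\bar R(t)$ is an average of earlier values with the bounded probability density $e^{-ra}k(a)$. Let $C$ bound it on $[0,\omega]$. Gronwall's inequality applied to $(e^{-rt}\bar R(t)-C)_+$ gives $0\le\bar R(t)\le Ce^{rt}$ for all $t$.

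Take $\rho_1(t)=\rho_2(t)=\|p\|_\infty e^{-rt}\hat v(t)$, and define $\sigma$ by equality in (10). Since $|X(t+a,a)|\le E(t+a,t)$,

$$\int_s^\infty\sigma(t)|R(t,s)|\,dt\le C\|p\|_\infty e^{-rs}\int_0^\omega\!\!\int_s^\infty\big[\hat v(t+a)E(t+a,s)+\hat v(t)E(t,s)\big]\,dt\,da.$$

We have $\int_s^\infty\hat v(t)E(t,s)\,dt\le1$. The right-hand side is therefore at most $2\omega C\|p\|_\infty e^{-rs}$. □

## Appendix

**Proof of Lemma 1.** Assume (12). If $\int Bq=0$, then $x_q=q+R_0q$, so $q\in S$. The null space of $q\mapsto\int Bq$ has codimension at most $N$ and is contained in $S$. Hence $d\le N$. If $N=d$, this null space must equal $S$, and the map is onto.

For the converse it suffices to treat $N=d<\infty$, since $A$ and $B$ can be padded with zeros. Choose a basis $e_1,\dots,e_d$ of $Q$ modulo $S$. By (11), we may take these functions bounded. Let $E=(e_1,\dots,e_d)$, and define the linear map $\eta:Q\to\mathbf R^d$ by $q-E\eta(q)\in S$.

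Fix $T$ beyond the supports of the $e_i$. The map $q\mapsto\sigma x_q$ is continuous from $L_1(0,T)$ to $L_1^{\rm loc}$. Therefore $S_T=S\cap L_1(0,T)$ is complete in the norm $\|q\|_1+\int\sigma|x_q|$. The map $(q,\gamma)\mapsto q+E\gamma$ is a continuous bijection from $S_T\times\mathbf R^d$ onto $L_1(0,T)$, so its inverse is bounded.

Since $T$ can be arbitrarily large, $\eta(q)=\int Bq$ for a locally bounded $B$. Moreover,

$$\int\sigma\,|x_{q-E\eta(q)}|\le C_T\|q\|_1\qquad\text{for }q\in L_1(0,T).$$

With $A=(x_{e_1},\dots,x_{e_d})$ we have $x_{q-E\eta(q)}=q+R_0q$. Hence $\int\sigma|R_0q|\le C_T'\|q\|_1$.

Apply this to normalized indicators of shrinking intervals times coordinate vectors. The Lebesgue differentiation theorem, Fubini's theorem and Fatou's lemma give $\int\sigma(t)|R_0(t,s)|\,dt\le mC_T'$ for almost every $s\le T$. This is (12). □

**Proof of Lemma 2.** For each vector of the form $p_i=P_1(\tau_i,b_i,u_i)$, set $u=u_i$ on

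$$\Omega_i=[\tau_i-\alpha,\tau_i]\times[\,b_i+iL\alpha,\;b_i+iL\alpha+\theta_i\alpha).$$

For small $\alpha$ these boxes are disjoint and lie in $D$. Elsewhere set $u=\hat u$. Using the remaining vectors $p_i=\int_{E_i}P_2(t,v_i)\,dt$, set

$$v=\hat v+\alpha^2\sum_i\theta_i\mathbf 1_{E_i}(v_i-\hat v).$$

This control is admissible when $\alpha^2kL\le1$. Fix $\tau$, independent of $\alpha$ and $\theta$, such that $(u,v)=(\hat u,\hat v)$ for $t>\tau$. Let $(y,z)=(\hat y+\Delta y,\hat z+\Delta z)$ be the corresponding state.

Write $F^\sharp=Fy+f$, $\Phi^\sharp=\Phi z+\varphi$ and $H^\sharp=Hy+h$. Let $w$ be the increment of $(F^\sharp,\Phi^\sharp,H^\sharp)$ when the controls change from $(\hat u,\hat v)$ to $(u,v)$ with the state fixed at $(y,z)$. Let $\hat w$ be the same increment with the state fixed at $(\hat y,\hat z)$.

Then $(\Delta y,\Delta z)$ solves (15) with forcing $w$. It also solves (15) with forcing $\hat w$ and coefficients evaluated at $(u,v)$. By construction, $\|\hat w\|_1=O(\alpha^2)$ and $\|\hat w\|_*=O(\alpha)$. So (17) gives, on every fixed time interval,

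$$\|\Delta y\|_1+\|\Delta z\|_1=O(\alpha^2),\qquad\|\Delta y\|_\infty+\|\Delta z\|_\infty=O(\alpha). \tag{25}$$

The increments of $F,\Phi,H$ have $L_1$-norm $O(\alpha^2)$. Hence $\|w-\hat w\|_1=O(\alpha^3)$.

Define

$$G'=\int Bq^w,\qquad G_0=\iint[g(t,a,u,v)-g(t,a)]+\iint g_y\,y^w+\int\zeta^{(1,0)}q^w.$$

(i) For fixed $\alpha$, the controls are uniformly bounded on $t\le\tau$ and depend continuously on $\theta$ in $L_1$. The first estimate in (17), applied to the difference of two solutions, shows that the states depend continuously on $\theta$ in $L_1$. They are uniformly bounded by (25). Hence $w$ and $q^w$ are continuous in $L_1$, and $G'$ is continuous.

(ii) Apply (18) and then replace $w$ by $\hat w$. For each fixed $\chi$ we obtain

$$\chi G=\iint[\mathcal H^\chi(t,a,u,v)-\mathcal H^\chi(t,a)]+\int\xi^\chi(t,0)[\Phi^\sharp(t,v)-\Phi^\sharp(t)]\,dt+O(\alpha^3).$$

The boxes have area $O(\alpha^2)$ and $\|v-\hat v\|_\infty=O(\alpha^2)$. Separating the changes in $u$ and $v$, and linearizing in $v$, therefore causes an error $O(\alpha^4)$.

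The change in $v$ contributes $\alpha^2\theta_i\chi p_i$ for each vector of the second kind. Each box has area $\theta_i\alpha^2$ and lies within distance $O(\alpha)$ of its Lebesgue point. It contributes $\alpha^2\theta_i\chi p_i+o(\alpha^2)$, uniformly in $\theta$. Letting $\chi$ run through a basis proves (ii).

(iii) Suppose that $G'=0$, so that $q:=q^w\in S$. By (11), $Kq\in S$. This function vanishes after $\tau+2\omega$, and $\|Kq\|_\infty\le C\alpha^2$. By (11) and Lemma 1,

$$\Delta z=q+x_{Kq}=q+Kq+R_0Kq.$$

For $T>\tau+3\omega$, relations (16) and (10) now give

$$\int_T^\infty\!\!\int_0^\omega\big(\rho_1|\Delta y|+\rho_2|\Delta z|\big)\,da\,dt\le\int_{T-\omega}^\infty\sigma|\Delta z|\le\alpha^2\varepsilon(T), \tag{26}$$

where

$$\varepsilon(T)=C\int_0^{\tau+2\omega}\!\!\int_{T-\omega}^\infty\sigma(t)|R_0(t,s)|\,dt\,ds.$$

By (12), $\varepsilon(T)\to0$ as $T\to\infty$. In particular, the difference of the objective integrands is integrable over $D$, and the limit in (iii) exists.

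Define $e(t,a)$ by

$$g(t,a,y,z,u,v)-g(t,a)=[g(t,a,u,v)-g(t,a)]+g_y\Delta y+g_z\Delta z+e.$$

On $D_T$ outside the boxes, (A1) and (25) give $|e|\le C_T\alpha(|\Delta y|+|\Delta z|)$. On the boxes, $|e|\le C_T\alpha$. For $t>T$, (A2) gives $|e|\le2(\rho_1|\Delta y|+\rho_2|\Delta z|)$. Hence

$$\iint|e|\le C_T'\alpha^3+2\alpha^2\varepsilon(T).$$

Letting first $\alpha\to0$ and then $T\to\infty$, we see that $\iint|e|=o(\alpha^2)$, uniformly over the $\theta$ with $G'=0$.

Finally, by (16) and (21),

$$\iint(g_y\Delta y+g_z\Delta z)=\iint g_y\,y^w+\int\psi\,x_q=\iint g_y\,y^w+\int\zeta^{(1,0)}q.$$

This proves (iii). □

**Proof of Lemma 3.** Multiplying a pair $(\ell_j,q_j)$ by a positive number affects neither (22) nor (23).

*Step 1: choice of times.* We construct times $t_1\ge1$ and $t_{j+1}\ge t_j+1$ such that $q_j=0$ on $[t_j,\infty)$. Once $t_j$ is chosen, put

$$x_j=\mathbf 1_{[t_j,\infty)}\,x_{q_j},\qquad\tilde q_j=x_j-Kx_j.$$

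Since $x_{q_j}=Kx_{q_j}$ after $t_j$, the function $x_j$ is locally bounded. For the same reason, $\tilde q_j$ is bounded and supported in $[t_j,t_j+\omega_0]$. Moreover,

$$x_{\tilde q_j}=x_j,\qquad q_j-\tilde q_j=(I-K)\big(\mathbf 1_{[0,t_j)}\,x_{q_j}\big). \tag{27}$$

Rescale the $j$-th pair so that $|\ell_j|\le2^{-j}$ and $|\tilde q_j|\le1$.

Suppose this has been done for $j\le k$. Consider the compact, possibly empty, set

$$C_k=\Big\{\gamma\in[0,1]^k:\sum_{j\le k}\gamma_j\ell_j\ge2^{-k}\Big\}.$$

By (22), $\int_{t_k}^\infty\sigma|\sum_{j\le k}\gamma_jx_j|=\infty$ for every $\gamma\in C_k$. The integrals over finite intervals are continuous in $\gamma$ and non-decreasing in the upper limit. By compactness, we can choose $t_{k+1}\ge t_k+1$, beyond the support of $q_{k+1}$, such that on $W_k=[t_k,t_{k+1})$

$$\int_{W_k}\sigma\,\Big|\sum_{j\le k}\gamma_jx_j\Big|>4\qquad\text{for all }\gamma\in C_k. \tag{28}$$

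*Step 2: the dynamics.* Put $\omega=\omega_0+1$, $I_j=[t_j-1,t_j)$ and

$$P(t,s)=\sum_j\tilde q_j(t)\mathbf 1_{I_j}(s).$$

Then $|P|\le1$. For $y=(y^1,y^2)\in\mathbf R^m\times\mathbf R$, consider

$$\mathcal Dy=0,\qquad y(0,\cdot)=0,\qquad y^1(t,0)=z(t),\qquad y^2(t,0)=v(t)\in[0,1],$$

$$z(t)=\int_0^\omega\big[K(t,t-a)\,y^1(t,a)+P(t,t-a)\,y^2(t,a)\big]\,da.$$

Here $X=I$, $|\Phi|=1$, and the kernel (9) is $K$.

Let $\gamma_j=\int_{I_j}v\in[0,1]$. For $t$ in the support of $\tilde q_j$ we have $I_j\subset[t-\omega,t]$. Therefore $z=Kz+\sum_j\gamma_j\tilde q_j$, and

$$z=\sum_j\gamma_jx_j.$$

On $W_k$ only the terms with $j\le k$ are present.

*Step 3: the objective.* The functions $\sigma x_j$, $j\le k$, span a subspace of $L_1(W_k;\mathbf R^m)$ of dimension at most $k$. By Auerbach's lemma, it has a basis of unit vectors whose coordinate functionals have norm one. Let $b_k(t)$ be the sum of the pointwise norms of these basis functions. Then $b_k$ is bounded, $\int_{W_k}b_k\le k$, and $|\phi|\le\|\phi\|_1b_k$ for every $\phi$ in the subspace.

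Put $\delta_k=2^{3-k}\le4$. If $\|\phi\|_1\ge\delta_k$, then $\min\{|\phi|,\delta_kb_k\}\ge\delta_k|\phi|/\|\phi\|_1$. With (28), this gives

$$\int_{W_k}\min\{\sigma|z|,\delta_kb_k\}\ge\delta_k\qquad\text{whenever }(\gamma_1,\dots,\gamma_k)\in C_k. \tag{29}$$

Let $\eta_k=2^{-k}/|W_k|$. Define $\pi=0$ for $t<t_1$, and

$$\pi(t,z)=\frac1{\eta_k}\int_{\eta_k}^{2\eta_k}\min\big\{(\sigma(t)|z|-s)_+,\;\delta_kb_k(t)\big\}\,ds\qquad\text{for }t\in W_k.$$

This function vanishes when $\sigma(t)|z|\le\eta_k$. It is differentiable in $z$, with $|\pi_z|\le\sigma$, and $\pi_z$ is Lipschitz in $z$ uniformly on each $W_k$. On $W_k$ we also have

$$0\le\pi\le\delta_kb_k,\qquad\pi\ge\min\{\sigma|z|,\delta_kb_k\}-2\eta_k. \tag{30}$$

Take

$$g=\frac1\omega\Big[\sum_j\ell_j\mathbf 1_{I_j}(t)\,v-e^{-t}v^2-\pi(t,z)\Big].$$

Assumptions (A1), (A2) and inequality (10) hold with $\rho_1=0$ and $\rho_2=\sigma/\omega$. Furthermore,

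$$\iint\sup_{y,z,v}|g|\le2+\sum_kk\,2^{3-k}<\infty.$$

*Step 4: optimality.* The control $\hat v=0$ gives the zero state and the objective value zero. For any control, put $\ell=\sum_j\gamma_j\ell_j\le1$. We claim that $\ell\le\int\pi(t,z(t))\,dt$.

This is clear if $\ell\le0$. Otherwise choose $k\ge2$ with $2^{1-k}<\ell\le2^{2-k}$. Since $\sum_{j>k}|\ell_j|\le2^{-k}$, we have $(\gamma_1,\dots,\gamma_k)\in C_k$. By (29) and (30),

$$\int_{W_k}\pi(t,z(t))\,dt\ge2^{3-k}-2^{1-k}>\ell.$$

The objective value is therefore at most $-\int e^{-t}v(t)^2\,dt$, and $\hat v=0$ is the unique maximizer.

*Step 5: the multipliers.* Along the optimal solution $g_y=g_z=0$, so $\psi=0$. The adjoint system is equivalent to (13), (14), and (7) is vacuous. For $s\in I_j$, the last component of (13) gives

$$\xi^2(s,0)=\int_0^\omega\zeta(s+a)P(s+a,s)\,da=\int\zeta\tilde q_j=\int\zeta q_j.$$

The last equality follows from (27) and (14). Outside the intervals $I_j$, both $\xi^2(s,0)$ and $g_v$ vanish. Hence (8) is exactly (23). □

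## References

[1] S. M. Aseev and A. V. Kryazhimskii. The Pontryagin maximum principle and transversality conditions for a class of optimal control problems with infinite time horizons. *SIAM J. Control Optim.*, 43:1094–1119, 2004.

[2] S. M. Aseev and V. M. Veliov. Needle variations in infinite-horizon optimal control. *Contemp. Math.*, 619:1–17, 2014.

[3] M. Bachir and J. Blot. Infinite dimensional multipliers and Pontryagin principles for discrete-time problems. arXiv:1606.09567.

[4] L. Backes, D. Dragičević, and M. Pituk. Shadowing, Hyers–Ulam stability and hyperbolicity for nonautonomous linear delay differential equations. arXiv:2401.10764.

[5] M. Brokate. Pontryagin's principle for control problems in age-dependent population dynamics. *J. Math. Biology*, 23:75–101, 1985.

[6] S. Faggian. Maximum principle for linear-convex boundary control problems applied to optimal investment with vintage capital. arXiv:0711.3694.

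[7] H. O. Fattorini. A unified theory of necessary conditions for nonlinear nonconvex control systems. *Appl. Math. Optim.*, 15:141–185, 1987.

[8] G. Feichtinger, G. Tragler, and V. M. Veliov. Optimality conditions for age-structured control systems. *J. Math. Anal. Appl.*, 288:47–68, 2003.

[9] G. Gripenberg, S.-O. Londen, and O. Staffans. *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.

[10] H. Halkin. Necessary conditions for optimal control problems with infinite horizons. *Econometrica*, 42:267–272, 1974.

[11] D. V. Khlopin. Necessary conditions in infinite-horizon control problem that need no asymptotic assumptions. arXiv:1910.12092.

[12] V. L. Klee. Convex sets in linear spaces. *Duke Math. J.*, 18:443–466, 1951.

[13] P. Li. Harmonic sections of polynomial growth. *Math. Res. Lett.*, 4:35–44, 1997.

[14] X. Li and J. Yong. *Optimal Control Theory for Infinite Dimensional Systems*. Birkhäuser, 1995.

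[15] X. Liu, Q. Lü, and X. Zhang. Finite codimensional controllability, and optimal control problems with endpoint state constraints. arXiv:1810.01334.

[16] B. Skritek and V. M. Veliov. On the infinite-horizon optimal control of age-structured systems. *J. Optim. Theory Appl.*, 2015, doi:10.1007/s10957-014-0680-x. Numbering follows Research Report 2014-03, ORCOS, Vienna University of Technology.

[17] J. Yu, L. S. Wang, and Y. Liang. Age-structured harvesting models: a structural comparison of rate-control and effort-control optimality systems. arXiv:2603.09767.
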